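# Sharp information bounds for the scale of a Brownian motion observed at exit times

Claude

*Autonomous unpublished manuscript*

**Abstract:** A driftless $d$-dimensional Brownian motion, whose covariance is known up to a factor $e^\xi$, is observed when it leaves an open set or reaches a deadline. An observation at a fixed time has Fisher information $d/2$ about $\xi$. We prove that for every open set containing the starting point, assumed bounded if there is no deadline, the information lies between $d/2-C$ and $d/2+C\log 2d$, with $C$ absolute. No regularity of the boundary is required. The logarithm is necessary: in large dimension some perforated balls carry information at least $d/2+c\log d$. We deduce a minimax bound for all estimators and all exit domains chosen from past observations. We also show that, for every bounded domain, the exit law factorizes up to a total variation error $C\sqrt{\log(2d)/d}$. No such information bound holds for boundaries that move in time.

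**MSC 2020 subject classifications:** 62M05, 62B15, 62L05, 60J65, 60G40.

**Keywords and phrases:** Observation at stopping times, Fisher information, optimal sampling, minimax lower bound, Dirichlet heat kernel.

## 1. Introduction

**Statement of the problem.** Consider the process

$$S_t=S_0+e^{\xi/2}\sigma B_t, \tag{1.1}$$

where $B$ is a $d$-dimensional Brownian motion, $\sigma$ is a known invertible matrix and $\xi\in\mathbb R$ is unknown. The time and the position are recorded whenever the increment since the previous record leaves a prescribed domain. We ask how much can be learned about $\xi$ per record, when the domains and the estimator may both be chosen freely.

Gobet and Stazhynski [12] optimize the sampling rule for one estimator, the minimizer of a Gaussian contrast. For general diffusions with a scalar parameter, they find its smallest asymptotic variance over a class of grids without asymptotic bias [12, Theorem 3.5]. In the model (1.1) their bound is

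$$V^{\rm opt}=\frac{2}{d+2}$$

per observation, and exits from ellipsoids attain it. They leave open the question of optimality among all estimators [12, Section 2.1]. The obstacle is that the joint law of the exit time and the exit point is not explicit. For a general open set, it need not even have a density with respect to time and surface measure.

We answer the question for (1.1), up to the constant in the second-order term. The supremum over all domains of the information in one observation is

$$\frac d2+\Theta(\log d),\qquad d\to\infty,$$

and it is finite in every dimension.

**Literature background.** Efficiency bounds for the diffusion coefficient are known for deterministic grids [5, 10], for random grids independent of the process [19], and for times selected from earlier observations [8]. In these settings an observation time does not react to the increment being measured, and the likelihood is approximately Gaussian.

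Estimators based on exit times are studied in [1, 7, 18], and [22] treats the reconstruction of one-dimensional diffusions from exit data. The optimal grids of [12] come from the theory of discretization errors [6, 11]. That theory rests on moment inequalities, which control the variance of a given statistic and give no upper bound on the Fisher information.

On the analytic side, the Dirichlet heat semigroup of any open set is holomorphic on $L^1$ [20], and bounds on heat kernels extend to their time derivatives [4]. Here we need the *logarithmic* time derivative, on the boundary, summed over all time scales and with precise dependence on $d$. We know of no earlier bound for it that is uniform over open sets, even in the plane.

**Our contributions.** All the results concern the scale parameter in (1.1). Exits from unbounded sets are subject to a finite deadline.

- For every open set, the score of an exit differs from the Gaussian score by $O(\sqrt{\log 2d})$ in $L^2$. The information lies between $d/2-C$ and $d/2+C\log 2d$.
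- For large $d$, we construct domains with information at least $d/2+c\log d$.
- Suppose that the domains are chosen from past observations and independent noise. Then no estimator improves on $V^{\rm opt}$, in the asymptotic minimax sense, by more than a factor $1+C\log(2d)/d$. For large $d$, the asymptotic variance can be improved by a factor $1+c\log(d)/d$.
- If $\tau$ is the exit time of $B$ from any bounded open set containing $0$, then in high dimension $|B_\tau|^2/\tau$ is approximately $\chi^2_d$ and independent of $B_\tau$.

We do not compute the absolute constants, and we do not identify a best domain in a given dimension.

The main idea is to write the equation for the time derivative of the killed heat kernel in two ways. One form gives estimates free of the dimension, but loses a logarithm at the boundary. The other has no loss at the boundary, but costs a power of $d$. We switch from the first to the second where the normalized probability of survival falls below $(2d)^{-3}$.

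**Outline of the paper.** Section 2 defines the grids and the information. The results are stated in Section 3 and proved in Section 4. Three auxiliary lemmas are in Appendix A.

## 2. The model

After an affine change of coordinates we may take $S_0=0$ and $\sigma=\mathrm{Id}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1. Random observation grids

One observation is specified by a domain $D$ and a deadline $T$ satisfying the following condition.

**($\mathbf H_D$):** $D\subset\mathbb R^d$ is open and contains $0$, and $T\in(0,\infty]$. If $T=\infty$, then $D$ is bounded.

A grid is defined by $\tau_0=0$ and

$$\tau_i=\inf\{t>\tau_{i-1}:S_t-S_{\tau_{i-1}}\notin D_i\}\wedge(\tau_{i-1}+T_i),\qquad 1\le i\le N.$$

Let $\mathcal G_i$ be generated by $(\tau_j,S_{\tau_j})_{j\le i}$ and by an auxiliary variable, independent of $B$, whose law does not depend on $\xi$.

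**($\mathbf H_{\mathcal T}$):** Each $(D_i,T_i)$ satisfies ($\mathbf H_D$) and is chosen measurably from $\mathcal G_{i-1}$. The number $N$ is a $(\mathcal G_i)$-stopping time. The rules for these choices do not involve $\xi$.

This includes deterministic grids, Poisson sampling and a fixed observation horizon. It also includes the grids (2.4) of [12] when their domains and deadlines are chosen from past observations and independent noise. Some such restriction is necessary: a domain allowed to depend on the unobserved path could encode the quadratic variation in its radius.

### 2.2. Score and information

Fix $(D,T)$. Let $\tau_D$ be the exit time of $B$ from $D$, and put $\tau=\tau_D\wedge T$. Inside expectations, functions of $(t,x)$ are evaluated at $(\tau,B_\tau)$.

Under the parameter $\xi$, the observation has the law of

$$\big(e^{-\xi}(\tau_D\wedge e^\xi T),\ B_{\tau_D\wedge e^\xi T}\big). \tag{2.1}$$

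Let $\mathcal C$ be the set of smooth functions on $(0,\infty)\times\mathbb R^d$ that grow at most polynomially in $t$, $1/t$ and $|x|$, as do all their derivatives. The law of $\tau_D$ has no atom in $(0,\infty)$. By Itô's formula, for $\Psi\in\mathcal C$ the derivative of $\mathbb E_\xi\Psi$ at $\xi=0$ is

$$\Lambda(\Psi)=-\mathbb E[t\partial_t\Psi]+T\,\mathbb E\big[(\partial_t+\tfrac12\Delta)\Psi;\ \tau_D>T\big]. \tag{2.2}$$

The last term is absent if $T=\infty$. We use the variational definition of Fisher information, as in [13]:

$$I(D,T)=\sup_{\Psi\in\mathcal C}\big\{2\Lambda(\Psi)-\mathbb E\Psi^2\big\}.$$

It is finite exactly when $\Lambda(\Psi)=\mathbb E[\ell\Psi]$ for a square-integrable function $\ell$, the *score*. In that case $I(D,T)=\mathbb E\ell^2$. By (2.1), the information at a general $\xi$ is $I(D,e^\xi T)$.

For $D=\mathbb R^d$, the information is $d/2$ and the score is

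$$q(t,x)=\frac12\Big(\frac{|x|^2}{t}-d\Big).$$

We write $I_d^\star$ for the supremum of $I(D,T)$ over all pairs satisfying ($\mathbf H_D$).

## 3. Main results

### 3.1. The information in one exit

**Theorem 3.1.** *Let $d\ge1$ and assume ($\mathbf H_D$). Then the score exists, and*

$$\mathbb E(\ell-q)^2\le C\log 2d,\qquad \Big|I(D,T)-\frac d2-\mathbb E(\ell-q)^2\Big|\le C. \tag{3.1}$$

*In particular,*

$$\frac d2-C\le I(D,T)\le\frac d2+C\log 2d.$$

The logarithm cannot be removed.

**Theorem 3.2.** *For every sufficiently large $d$ there is an open set $D\ni0$, obtained by removing finitely many closed balls from an open ball, such that*

$$I(D,\infty)\ge\frac d2+c\log d.$$

### 3.2. The joint law of the exit time and the exit point

**Corollary 3.3.** *Let $D\ni0$ be bounded and open, and let $\omega_D$ be the law of $B_{\tau_D}$. The total variation distance between the law of $(|B_{\tau_D}|^2/\tau_D,\ B_{\tau_D})$ and $\chi^2_d\otimes\omega_D$ is at most $C\sqrt{\log(2d)/d}$.*

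### 3.3. Uniform lower bound for all estimators

**Theorem 3.4.** *(i) Assume ($\mathbf H_{\mathcal T}$). Let $\Xi$ be a bounded interval of length $|\Xi|>0$ on which $\mathbb E_\xi N\le n$. Every $\mathcal G_N$-measurable estimator satisfies*

$$\sup_{\xi\in\Xi}\mathbb E_\xi(\hat\xi-\xi)^2\ \ge\ \frac1{nI_d^\star+4\pi^2|\Xi|^{-2}}\ \ge\ \frac1{n(d/2+C\log 2d)+4\pi^2|\Xi|^{-2}}.$$

*(ii) For $n$ successive exits from a fixed bounded open set $D\ni0$, without deadline, there are estimators with*

$$\sqrt n(\hat\xi_n-\xi)\xrightarrow{\mathcal L}\mathcal N\big(0,1/I(D,\infty)\big).$$

*For the domain of Theorem 3.2, this variance is at most $(d/2+c\log d)^{-1}$.*

It is essential that the domain stays fixed between two observations.

**Proposition 3.5.** *Let $d=1$. There are a continuous function $w$ with $w(0)=1$ and a Borel function $H$ with the following property. For Lebesgue-almost every $\xi$, the time $\tau=\inf\{t:e^{\xi/2}B_t=w(t)\}$ is a.s. finite and $H(\tau)=\xi$ a.s.*

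Singularity of parabolic measures on rough moving boundaries goes back to Kaufman and Wu [15]. We include this version because it explains Theorem 3.2. In high dimension the squared norm of $d-1$ coordinates is an accurate clock. A fixed domain can therefore imitate a moving boundary over about $\log d$ scales, and each scale adds a constant amount of information.

## 4. Proofs of the main results

We first replace the domain by a smooth killing rate. Let $V\ge0$ be smooth, bounded together with its derivatives, and zero near the origin. Let $\zeta$ be the time at which $\int_0^tV(B_u)\,du$ exceeds an independent standard exponential variable. Until Section 4.1, $\mathbb E$ and $\Lambda$ are defined with $\zeta$ in place of $\tau_D$, and $T<\infty$.

The surviving particle has density $p=gf$. Here $g$ is the free heat kernel and

$$f(t,x)=\mathbb E\exp\Big(-t\int_0^1V(ux+\sqrt t\,\beta_u)\,du\Big),$$

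where $\beta$ is a standard Brownian bridge.

We use the variables $s=\log t$ and $y=x/\sqrt t$. From now on $\nabla$ and $\Delta$ act on $y$. The bracket $\langle h\rangle$ denotes the integral in $y$ against the standard Gaussian measure $\gamma$. Integrals of brackets are over $s\in\mathbb R$ unless limits are given. Put

$$W=tV(x),\qquad \mathcal N=\tfrac12(\Delta-y\cdot\nabla),\qquad A=\mathcal N-W,\qquad P=\partial_s-A,$$

$$e(h,k)=-2\langle hAk\rangle=\langle\nabla h\cdot\nabla k+2Whk\rangle,\qquad e(h)=e(h,h).$$

The derivative $t\partial_t$ at fixed $x$ becomes $\mathcal D=\partial_s-\frac12y\cdot\nabla$. We have $q=(|y|^2-d)/2$ and

$$\langle\mathcal Dh\rangle=\frac{d}{ds}\langle h\rangle-\langle qh\rangle,\qquad \mathcal Dq=-q-\frac d2. \tag{4.1}$$

The bridge formula gives $e^{-t\sup V}\le f\le1$. It also shows that, on each half-line $s\le s_0$, the function $1-f$ and each derivative of $f$ are bounded by $e^s$ times a polynomial in $|y|$. These bounds justify the integrations by parts and the limits as $s\to-\infty$ below. They are not used quantitatively.

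Set $f_1=\mathcal Df$ and $f_2=\mathcal D^2f$. The heat equation for $p$ reads $Pf=0$. Since $V$ does not depend on time, $\mathcal DW=W$. Hence

$$P\mathcal D-\mathcal DP=\tfrac12\Delta-W=2A+P-\mathcal D.$$

Applying this to $f$ and then to $f_1$, and using $Af=\partial_sf$, we get

$$Pf=0,\qquad (P+1)f_1=2Af,\qquad (P+2)f_2=A(4f_1+6f)-3f_1. \tag{4.2}$$

The two forms mentioned in the introduction are

$$Pf_1=2Af-f_1=f_1+y\cdot\nabla f. \tag{4.3}$$

The law of the observation is $Wf\,ds\,\gamma(dy)$ on $\{t<T\}$ and $f\,\gamma(dy)$ on $\{t=T\}$. Integration by parts in (2.2) gives the score

$$\ell=q+\rho+\mathbf 1_{\{t<T\}},\qquad \rho=f_1/f. \tag{4.4}$$

Note that $\langle f\rangle=\mathbb P(\zeta>e^s)$ and $\int\langle Wf\rangle\le1$.

To sum over time scales we need a smoothed survival probability. Define

$$\theta(u)=(1+e^{u/4})^{-1},\qquad m(s)=\mathbb E\,\theta(s-\log\zeta),\qquad \nu=-m'.$$

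From $-\theta'=\theta(1-\theta)/4$ we obtain

$$0\le\nu\le\frac m4,\quad |\nu'|\le\nu,\quad \int\nu\le1,\quad \langle f\rangle\le2m,\quad |\langle f\rangle-m|\le8\nu. \tag{4.5}$$

Also $0<m\le1$ and $m(-\infty)=1$. Finally, put

$$v=f-m,\qquad \|h\|^2=\int\frac{\langle h^2\rangle}{m}.$$

**Lemma 4.1.** *We have $\sup_s\langle f_1^2\rangle\le C$ and*

$$\int\frac{e(f)+e(f_1)+e(f_2)}m+\|v\|^2+\|f_1\|^2+\|f_2\|^2+\|\mathcal Dv\|^2+\|\mathcal D^2v\|^2\le C.$$

*Proof.* The Gaussian Poincaré inequality gives $\langle f^2\rangle\le4m^2+e(f)$. Therefore

$$\frac d{ds}\frac{\langle f^2\rangle}m=-\frac{e(f)}m+\frac{\nu\langle f^2\rangle}{m^2}\le-\frac{3e(f)}{4m}+4\nu,$$

and $\int e(f)/m\le C$. The same inequality gives $\langle v^2\rangle\le e(f)+64\nu^2$. Since $\|\nu\|^2\le1/4$, we get $\|v\|\le C$.

By (4.2),

$$\frac d{ds}\langle f_1^2\rangle=-e(f_1)-2\langle f_1^2\rangle-2e(f_1,f)\le-\tfrac12e(f_1)-2\langle f_1^2\rangle+2e(f),$$

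and similarly

$$\frac d{ds}\langle f_2^2\rangle\le-\tfrac12e(f_2)-2\langle f_2^2\rangle+C\big(e(f)+e(f_1)+\langle f_1^2\rangle\big).$$

Differentiating the weight $1/m$ costs at most $\langle f_j^2\rangle/(4m)$, which the damping term absorbs. Integrating the two inequalities in turn proves the bounds on $f_1$ and $f_2$. Lastly, $\mathcal Dv=f_1+\nu$ and $\mathcal D^2v=f_2+\nu'$. ∎

The next lemma identifies the term $d/2$ with a bounded error.

**Lemma 4.2.** *We have $|2\Lambda(q)-\mathbb Eq^2-d/2|\le C$.*

*Proof.* Let $\kappa_j=\langle f_jf\rangle/m$. By (4.2),

$$\kappa_1'+\Big(1-\frac\nu m\Big)\kappa_1=-\frac{e(f_1+f,f)}m,$$

$$\kappa_2'+\Big(2-\frac\nu m\Big)\kappa_2=-\frac{e(f_2+2f_1+3f,f)}m-3\kappa_1.$$

Both functions vanish at $-\infty$, and the damping coefficients are at least $3/4$. Lemma 4.1 thus gives $\int(|\kappa_1|+|\kappa_2|)\le C$. Since $\langle f_j\rangle=\kappa_j-\langle f_jv\rangle/m$, we deduce

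$$\int\big(|\langle f_1\rangle|+|\langle f_2\rangle|\big)\le C. \tag{4.6}$$

Put $q_1=q$ and $q_2=q^2-2q-d/2$. These have Gaussian mean zero, and $\mathcal Nq_j=-jq_j$. Let $a_j=\langle fq_j\rangle$ and $s_T=\log T$. From (2.2) and $Pf=0$,

$$\Lambda(q)=\mathbb Eq+\frac d2-a_1(s_T),\qquad \mathbb Eq_2=-2\int_{-\infty}^{s_T}a_2.$$

Applying (4.1) to $f$, $f_1$ and $fq$ gives

$$a_1=\langle f\rangle'-\langle f_1\rangle,\qquad \langle qf_1\rangle=\langle f_1\rangle'-\langle f_2\rangle,\qquad a_1'=a_2+a_1+\langle qf_1\rangle.$$

Consequently

$$2\Lambda(q)-\mathbb Eq^2-\frac d2=2\int_{-\infty}^{s_T}(a_2-a_1')=2\big(1-\langle f\rangle-\langle f_1\rangle\big)(s_T)+2\int_{-\infty}^{s_T}\langle f_1+f_2\rangle.$$

This is bounded by Lemma 4.1 and (4.6). ∎

We now come to the main estimate.

**Lemma 4.3.** *We have $\displaystyle\int\langle Wf\rho^2\rangle+\sup_s\langle f\rho^2\rangle\le C\log 2d$.*

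*Proof.* Set

$$L=\log2d,\qquad \eta=(2d)^{-3},\qquad F=f+\eta m,\qquad \tilde\rho=f_1/F,$$

$$\Gamma=\langle f|\nabla\rho|^2+Wf\rho^2\rangle,\qquad \tilde\Gamma=\langle F|\nabla\tilde\rho|^2+W(2F-f)\tilde\rho^2\rangle.$$

We have $\partial_sF=\mathcal NF-Wf-\eta\nu$. Differentiation and integration by parts give

$$\frac d{ds}\langle f\rho^2\rangle=-\Gamma+2\langle\rho\,Pf_1\rangle,\qquad \frac d{ds}\langle F\tilde\rho^2\rangle=-\tilde\Gamma+\eta\nu\langle\tilde\rho^2\rangle+2\langle\tilde\rho\,Pf_1\rangle. \tag{4.7}$$

**Step 1: the regularized score.** The entropy $\mathcal H=\langle F\log(F/m)\rangle$ satisfies

$$\mathcal H'=-\frac12\Big\langle\frac{|\nabla f|^2}F\Big\rangle-\Big\langle(Wf+\eta\nu)\Big(1+\log\frac Fm\Big)\Big\rangle+\frac\nu m\langle F\rangle.$$

Here $F/m\ge\eta$, $\langle F\rangle\le3m$, $\mathcal H\ge-1$ and $\mathcal H(-\infty)\le2$. Hence $\int\langle|\nabla f|^2/F\rangle\le CL$.

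Insert the first form of (4.3) into the second identity of (4.7). Since $\eta\nu\le F/4$,

$$\begin{aligned}\frac d{ds}\langle F\tilde\rho^2\rangle&\le-\tilde\Gamma-\langle F\tilde\rho^2\rangle-2\langle\nabla\tilde\rho\cdot\nabla f\rangle-4\langle Wf\tilde\rho\rangle\\&\le-\tfrac12\tilde\Gamma-\langle F\tilde\rho^2\rangle+2\langle|\nabla f|^2/F\rangle+8\langle Wf\rangle.\end{aligned}$$

It follows that

$$\sup_s\langle f_1^2/F\rangle+\int\big(\tilde\Gamma+\langle f_1^2/F\rangle\big)\le CL. \tag{4.8}$$

**Step 2: the region where $f$ is small.** Put

$$\omega=\frac{\eta m}F,\qquad \Phi=\frac{f_1^2}f-\frac{f_1^2}F=\omega f\rho^2.$$

We claim that

$$\int\langle\Phi\rangle\le CL. \tag{4.9}$$

Let $u=f/m$. On $\{u\ge\eta\}$ we have $\Phi\le f_1^2/F$, so (4.8) applies. On $E=\{u<\eta\}$ we use a weighted form of the inequality $\int h'^4/h^2\le9\int h''^2$, which is familiar from the regularity theory of square roots [17].

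Set

$$k_1=m\mathcal Du=f_1+u\nu=\mathcal Dv+\frac\nu mv,\qquad k_2=m\mathcal D^2u=\mathcal Dk_1+\frac\nu mk_1.$$

Lemma 4.1 and (4.5) give $\|k_1\|+\|\mathcal Dk_1\|+\|k_2\|\le C$. On $E$ we have $1/m\le2\eta/F$, so (4.8) gives $\|\mathbf 1_Ek_1\|^2\le C\eta L$. With the weight $Q$ of Lemma A.1, which satisfies $|q|\le d+2Q$, we obtain

$$\|\mathbf 1_E(|q|+3)k_1\|\le Cd\sqrt{\eta L}+2\|Qk_1\|\le C.$$

Let $\varphi(s)$ be smooth and compactly supported, with $0\le\varphi\le1$ and $|\varphi'|\le1$. Put $\Omega=(1/u-1/\eta)_+$ and $J=\|\varphi\mathbf 1_Ek_1^2/f\|^2$. By (4.1) and $\Omega\le\mathbf 1_E/u$,

$$\begin{aligned}J&=-\int\big\langle\varphi^2m(\mathcal Du)^3\,\mathcal D\Omega\big\rangle=\int\big\langle\Omega\,(\mathcal D+q)\big(\varphi^2m(\mathcal Du)^3\big)\big\rangle\\&\le\sqrt J\,\big\|\mathbf 1_E\big(3|k_2|+(|q|+3)|k_1|\big)\big\|\le C\sqrt J.\end{aligned}$$

Letting $\varphi\uparrow1$ gives $\|\mathbf 1_Ek_1^2/f\|\le C$. Since $m\mathbf 1_E\le2|v|$,

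$$\int\langle\mathbf 1_Ef_1^2/f\rangle\le2\|\mathbf 1_Ek_1^2/f\|\,\|m\mathbf 1_E\|+2\eta\|\nu\|^2\le C.$$

This proves (4.9).

**Step 3: removal of the regularization.** Subtract the two identities in (4.7). Use $\rho-\tilde\rho=\omega\rho$ and the *second* form of (4.3):

$$\frac d{ds}\langle\Phi\rangle\le-\Gamma+\tilde\Gamma+2\langle\Phi\rangle+2\langle\omega\rho\,y\cdot\nabla f\rangle. \tag{4.10}$$

Fix a smooth $\chi:\mathbb R_+\to[0,1]$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Define

$$\Theta=\eta m\log(1+u/\eta)\,\chi(u).$$

At fixed $s$ this is a function of $f$. It satisfies

$$|\omega-\partial_f\Theta|\le C\eta L\,\mathbf 1_{\{u\ge1/4\}},\qquad \frac{\Theta^2}f\le\frac{4\eta v^2}m,\qquad \frac{\Theta^2}{\omega f}\le\frac{C\eta L^2v^2}m.$$

For the last two bounds, note that $m\le4v^2/m$ on the support of $\Theta$. Then use $\log^2(1+z)\le z$, and $(1+1/z)\log^2(1+z)\le CL^2$ for $0<z\le1/\eta$.

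Gaussian integration by parts gives

$$\langle\rho\,y\cdot\nabla\Theta\rangle=-\langle\Theta\,y\cdot\nabla\rho\rangle+2\langle q\Theta\rho\rangle.$$

Combining these facts with Young's inequality,

$$2\langle\omega\rho\,y\cdot\nabla f\rangle\le\frac\Gamma2+\langle\Phi\rangle+\frac{C\eta L^2}m\Big\langle(|y|^2+q^2)v^2+|y|\,|f_1|\,|\nabla f|\Big\rangle.$$

Recall that $|y|^2=2q+d$. By Lemma 4.1, and Lemma A.1 applied to $v$ and $f_1$, the integral of the last term is at most $C\eta L^2d^2\le C$.

Integrating (4.10) and using (4.8)–(4.9), we find $\sup_s\langle\Phi\rangle+\int\Gamma\le CL$. Together with (4.8), this proves the lemma. ∎

### 4.1. Proof of Theorem 3.1

By (4.4) and Lemmas 4.2–4.3, every smooth killing rate satisfies, for all $\Psi\in\mathcal C$,

$$|\Lambda(\Psi)-\mathbb E[q\Psi]|^2\le C\log(2d)\,\mathbb E\Psi^2,\qquad |2\Lambda(q)-\mathbb Eq^2-d/2|\le C. \tag{4.11}$$

Let $D$ be open and $T<\infty$. For large $j$, choose $V_j$ as above with

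$$\{V_j>0\}=O_j:=\{x:\operatorname{dist}(x,D^c)<1/j\}.$$

As $n\to\infty$, the killing time for $nV_j$ decreases to the entrance time of $O_j$. These entrance times increase to $\tau_D$. Along a diagonal sequence, $\zeta\wedge T$ therefore converges in probability to $\tau_D\wedge T$. Since $\mathbb P(\tau_D=T)=0$, the indicators in (2.2) converge too.

All these killing times exceed the exit time from a fixed small ball. That exit time has negative moments of every order, and $\sup_{t\le T}|B_t|$ has all moments. Dominated convergence thus gives (4.11) for $(D,T)$. If $D$ is bounded, $\tau_D$ has an exponential moment and we may also let $T\to\infty$.

The first inequality of (4.11) and the Riesz theorem give a score with $\mathbb E(\ell-q)^2\le C\log2d$. Since $q\in\mathcal C$,

$$\mathbb E\ell^2=\mathbb E(\ell-q)^2+2\Lambda(q)-\mathbb Eq^2.$$

The second inequality of (4.11) completes the proof. ∎

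### 4.2. Proof of Theorem 3.2

By (3.1), it suffices to find a domain with $\mathbb E(\ell-q)^2\ge c\log d$. Let $\delta$ be small and put $\lambda=\log(1/\delta)$. We use the statistic $G_\delta$ and the constant $\kappa$ of Lemma A.2.

**Step 1: a smooth moving boundary.** Let $b$ be a real Brownian motion independent of $B$, extended by zero to negative times. Truncate it at $\pm1/\delta$ and convolve it with a smooth probability density rescaled to $[0,\delta^5]$. Call the result $b^\delta$.

Fix a smooth $\phi$ with $\mathbf 1_{[2,\infty)}\le\phi\le\mathbf 1_{(1,\infty)}$. Fix also a smooth nonzero $\chi\ge0$ supported in $[1/2,1]$. Set

$$U(x_1,z)=\delta^{-4}\phi\Big(\frac{x_1-1-b^\delta(z)}{\delta^2}\Big),\qquad \psi(z)=\chi(z)\Big(G_\delta[b^\delta](z)-\frac{\kappa\lambda}{\sqrt2}\Big).$$

These functions and their first two derivatives are bounded by $\delta^{-C}$, uniformly in $b$.

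For $0\le\varepsilon\le1/8$, consider the clock $z_\varepsilon(t)=t/(1-\varepsilon t)$. Kill the first coordinate $B^1$ at rate $U(B^1_t,z_\varepsilon(t))$. Let $\vartheta'$ be the clock value at killing, with $\psi(\vartheta')=0$ if there is no killing. In clock time, $B^1$ has variance rate $a_\varepsilon(z)=(1+\varepsilon z)^{-2}$. Let $\vartheta$ be the first zero of the gap $Y=1+b-B^1$ in clock time.

We compare $\vartheta'$ with $\vartheta$. The Hölder norm $K$ of $b$ on $[0,2]$, with exponent $0.45$, has all moments. Outside an event of probability $O(\delta)$ we have $K\le\delta^{-1/10}$, and then $|b^\delta-b|\le\delta^2$ on $[0,2]$. In that case there is no killing before $\vartheta\wedge2$, and $U=\delta^{-4}$ wherever $Y\le-3\delta^2$ on $[0,2]$.

Suppose $\vartheta\le1$. By the reflection principle, $Y$ reaches $-3\delta^2$ within a further time $\delta^2/2$, except with probability $O(\delta)$. By the arcsine law, it spends at least $\delta^3$ of the next $\delta^2/2$ below that level, except with probability $O(\delta^{1/2})$. So, outside an event of probability $O(\delta^{1/2})$, either both times exceed $1$ or $0\le\vartheta'-\vartheta\le\delta^2$.

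Outside these exceptional events, replacing $(b^\delta,\vartheta')$ by $(b,\vartheta)$ changes $\psi(\vartheta')$ by $O(\delta^{0.3})$. On them, both values are $O(K\delta^{-0.05}+\lambda)$. The total change is therefore bounded in $L^2$, and Lemma A.2 gives

$$\Big\|\psi(\vartheta')-\kappa\lambda\chi(\vartheta)\Big(\frac1{\sqrt{1+a_\varepsilon(\vartheta)}}-\frac1{\sqrt2}\Big)\Big\|_{L^2}\le C\sqrt\lambda. \tag{4.12}$$

**Step 2: sensitivity to the clock.** For fixed $b$ and a continuous nonnegative path $z$, define

$$\Upsilon_t(z)=\mathbb E\Big[\psi(z(t))\,U(B^1_t,z(t))\exp\Big(-\int_0^tU(B^1_r,z(r))\,dr\Big)\,\Big|\,b\Big].$$

For $t\le2$, this functional has two derivatives in the uniform norm, both bounded by $\delta^{-C}$. Put

$$M_b(\varepsilon)=\mathbb E[\psi(\vartheta')\mid b]=\int_0^1\Upsilon_t(z_\varepsilon)\,dt,\qquad v_b(\varepsilon)=1+\mathbb E[\psi(\vartheta')^2\mid b].$$

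On the support of $\chi$, the last parenthesis in (4.12) lies between $c\varepsilon$ and $C\varepsilon$. Also $\mathbb E\chi(\vartheta)\ge c$, uniformly in $\varepsilon$. Hence

$$\mathbb E\big[M_b(\varepsilon)-M_b(0)\big]\ge c\varepsilon\lambda-C\sqrt\lambda,\qquad \mathbb Ev_b(\varepsilon)\le C(\lambda+\varepsilon^2\lambda^2).$$

Apply the mean value theorem on $[0,C_0/\sqrt\lambda]$, where $C_0$ is a large absolute constant. It yields an $\varepsilon$ with $\mathbb EM_b'(\varepsilon)\ge c\lambda$ and $\mathbb E\sqrt{v_b(\varepsilon)}\le C\sqrt\lambda$. We fix this $\varepsilon$ and a path $b$ such that

$$M_b'(\varepsilon)\ge c\sqrt{\lambda v_b},\qquad v_b:=v_b(\varepsilon). \tag{4.13}$$

**Step 3: a spatial clock.** Let $Z(x)=(x_2^2+\dots+x_d^2)/(d-1)$. Choose a smooth nondecreasing function $\hat z$ that equals $z_\varepsilon$ on $[0,2]$, is constant on $[3,\infty)$, and has its first two derivatives bounded by $C$. The rate

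$$V(x)=U\big(x_1,\hat z(Z(x))\big)$$

does not depend on time. It vanishes near the origin because $b^\delta(0)=0$.

Take a smooth $\varphi$ equal to $1$ on $(0,1]$ and to $0$ on $[3/2,\infty)$. Set

$$\Psi(t,x)=t\,\varphi(t)\,\psi\big(\hat z(Z(x))\big),\qquad h=t\partial_t\Psi+q\Psi.$$

Write $\mathbb E^V$ for the expectation at $(\zeta\wedge2,B_{\zeta\wedge2})$, where $\zeta$ is the killing time for $V$.

The process $R_t=Z(B_t)-t$ is centered and independent of $B^1$. It satisfies

$$\mathbb E[R_rR_t]=\frac{2r^2}{d-1}\quad(r\le t),\qquad \mathbb E\sup_{t\le2}|R_t|^3\le Cd^{-3/2}.$$

Expand $\hat\Upsilon_t(z)=\Upsilon_t(\hat z\circ z)$ around the path $\mathrm{id}:r\mapsto r$. Since $\partial_\varepsilon z_\varepsilon(r)=r^2z_\varepsilon'(r)$, we get

$$\begin{aligned}\frac{d-1}2\,\mathbb E^V\big[(Z-t)\,\varphi\,\psi(\hat z(Z))\big]&=\frac{d-1}2\int_0^2\varphi(t)\,\mathbb E\big[R_t\hat\Upsilon_t(\mathrm{id}+R)\big]\,dt\\&=\int_0^1\hat\Upsilon_t'(\mathrm{id})[r\mapsto r^2]\,dt+O(\delta^{-C}d^{-1/2})\\&=M_b'(\varepsilon)+O(\delta^{-C}d^{-1/2}).\end{aligned}$$

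In the same way, the Lipschitz bound for the functional with $\psi^2$ in place of $\psi$ gives

$$\mathbb E^V\big[\psi(\hat z(Z))^2;\ \zeta<2\big]\le v_b+O(\delta^{-C}d^{-1/2}).$$

Take $\delta=d^{-\alpha}$, with $\alpha>0$ a sufficiently small absolute constant. Then both errors are at most $1$ for large $d$.

Now $2tq=(d-1)(Z-t)+(x_1^2-t)$. By the Cauchy–Schwarz inequality, the term $x_1^2-t$ and the term $t\partial_t\Psi$ contribute $O(\sqrt{v_b})$ to $\mathbb E^Vh$. For large $d$, (4.13) thus yields

$$\mathbb E^Vh\ge c\sqrt{\lambda v_b},\qquad \mathbb E^V\Psi^2\le Cv_b.$$

Consequently $\mathbb E^V[2ah-a^2\Psi^2]\ge c\lambda$ for a suitable number $a>0$.

**Step 4: from the killing rate to a domain.** The function $2ah-a^2\Psi^2$ is continuous up to $t=0$, grows at most quadratically, and vanishes for $t\ge3/2$. Lemma A.3 provides a perforated ball $D$ for which its expectation at the exit is at least $c\lambda/2$.

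For this domain and $T=\infty$, (2.2) gives $\mathbb Eh=-\mathbb E[(\ell-q)\Psi]$. Therefore

$$\mathbb E(\ell-q)^2\ge\mathbb E[2ah-a^2\Psi^2]\ge c\log d.\qquad∎$$

### 4.3. Proof of Corollary 3.3

Here $T=\infty$, and the score identity reads $-\mathbb E[t\partial_t\Psi]=\mathbb E[\ell\Psi]$. Apply it to products of a function of $t$ and a function of $x$. For $\omega_D$-almost every $x$, it shows that the conditional law of $\log\tau$ given $B_\tau=x$ has an absolutely continuous density $p_x$ with $p_x'=\ell p_x$.

Let $p_x^0$ be the density of $\log(|x|^2/\chi^2_d)$. It is log-concave, has logarithmic derivative $q$, and has variance at most $C/d$. The Poincaré constant of a log-concave law on the line is at most $12$ times its variance [3]. Applying this to $\sqrt{p_x/p_x^0}$ gives

$$d_{\rm TV}(p_x,p_x^0)^2\le1-\Big(\int\sqrt{p_xp_x^0}\Big)^2\le\frac Cd\int(\ell-q)^2p_x.$$

Integrate against $\omega_D$ and use (3.1). ∎

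### 4.4. Proof of Theorem 3.4

**One observation.** Write $\mathsf H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. Pointwise optimization and approximation give

$$\mathsf H^2(\mu,\mu')=\sup\Big\{\int\frac\Psi{1+\Psi}\,d\mu'-\int\Psi\,d\mu:\ \Psi\in C_c^\infty,\ \Psi>-1\Big\}.$$

For $0\le r\le1$ let $\Psi_r=\Psi/(1+r\Psi)$. The information is at most $I_d^\star$ at every parameter value, so

$$\frac d{dr}\mathbb E_{\xi+rh}\Psi_r\le|h|\big(I_d^\star\,\mathbb E_{\xi+rh}\Psi_r^2\big)^{1/2}-\mathbb E_{\xi+rh}\Psi_r^2\le\frac{I_d^\star h^2}4.$$

Thus the laws of one observation at $\xi$ and $\xi+h$ satisfy $\mathsf H^2\le I_d^\star h^2/4$, whatever the domain and the deadline.

**Sequential sampling.** Let $\alpha_j$ be the Hellinger affinity between the two laws of the data up to index $N\wedge j$. Conditioning on $\mathcal G_{j-1}$ gives

$$\alpha_{j-1}-\alpha_j\le\frac{I_d^\star h^2}{16}\big(\mathbb P_\xi(N\ge j)+\mathbb P_{\xi+h}(N\ge j)\big).$$

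Summing over $j$, the laws of the full data satisfy $\mathsf H^2\le nI_d^\star h^2/4$ whenever $\xi$ and $\xi+h$ lie in $\Xi$.

**Lower bound.** We use a finite-difference form of the van Trees argument [9]. Let $\varpi$ be the squared-cosine prior on $\Xi$. Its Fisher information is $4\pi^2|\Xi|^{-2}$. Let $\mathcal R$ be the Bayes risk, which we may assume finite, and put $\Pi_h=\varpi(\xi+h)\,d\xi\,d\mathbb P_{\xi+h}$. Then

$$\mathsf H^2(\Pi_h,\Pi_0)\le\frac{h^2}4\big(4\pi^2|\Xi|^{-2}+nI_d^\star\big).$$

On the other hand, for $h>0$ the Cauchy–Schwarz inequality gives

$$h=\int(\hat\xi-\xi)\,d(\Pi_h-\Pi_0)\le\mathsf H(\Pi_h,\Pi_0)\,(2\sqrt{\mathcal R}+h).$$

Letting $h\to0$ and using Theorem 3.1 proves (i).

**Attainment.** In (ii) the observations are i.i.d. By Section 4.3, the log-duration and the increment have density $p_x(s+\xi)$ with respect to $ds\,\omega_D(dx)$, and $\partial_s\sqrt{p_x}$ is square-integrable. The model is therefore continuously differentiable in quadratic mean. Its information is positive, because $\Lambda(t)=-\mathbb E\tau_D\ne0$.

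The mean duration estimates $e^{-\xi}\mathbb E\tau_D$ and gives a $\sqrt n$-consistent estimator of $\xi$. In such a model, Le Cam's discretized one-step estimator is asymptotically normal with variance equal to the inverse information [2, Section 2.5]. ∎

### 4.5. Proof of Proposition 3.5

Apply Lemma A.2 with $a\equiv e^\xi$, $\delta_j=e^{-j^2}$ and arbitrarily large $K$. The time $\vartheta$ is a.s. finite. By Chebyshev's inequality and the Borel–Cantelli lemma,

$$j^{-2}G_{\delta_j}[b](\vartheta)\longrightarrow\frac{\kappa}{\sqrt{1+e^\xi}}\quad\text{a.s.}$$

By Fubini's theorem, there is a path $b$ for which both statements hold a.s. for almost every $\xi$. Take $w=1+b$, and define $H$ by solving for $\xi$ in the limit. ∎

## Appendix A: Technical results

The first lemma uses the notation of Section 4.

**Lemma A.1.** *Let $Q=q_+^2/(q_++d)$. Then $|q|\le d+2Q$. Moreover,*

$$\|Qh\|\le C(\|h\|+\|\mathcal Dh\|)$$

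*for every smooth $h$ which, with its derivatives, grows polynomially in $y$, locally uniformly in $s$.*

*Proof.* The first claim holds because $q\ge-d/2$, and $Q\ge q/2$ when $q\ge d$.

Let $\phi(q)=q_+^3/(q_++d)^2$. Then $q\phi=Q^2$, $\phi\le Q$ and $(q+d/2)\phi'\le3Q$. For $k$ compactly supported in $s$, apply (4.1) to $k^2\phi(q)$:

$$\int\langle Q^2k^2\rangle=\int\big\langle-2k\phi\,\mathcal Dk+k^2(q+d/2)\phi'\big\rangle\le\int\big\langle Q|k|\,(2|\mathcal Dk|+3|k|)\big\rangle.$$

The Cauchy–Schwarz inequality gives the claim without the weight $1/m$. Now take $k=\varphi h/\sqrt m$, with a cutoff $\varphi(s)$ such that $|\varphi'|\le1$. Use $|m'|\le m/4$ and let $\varphi\uparrow1$. ∎

For a continuous path $b$ and $z>\delta$, define

$$G_\delta[b](z)=\int_\delta^z\frac{b(z-u)-b(z)}{u^{3/2}}\,du.$$

Let $\kappa=\sqrt{8/\pi}$, the mean norm of a standard Gaussian vector in $\mathbb R^3$.

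**Lemma A.2.** *Let $K\ge2$ and let $a:\mathbb R_+\to[0,K]$ be $K$-Lipschitz. Let $b$ and $\tilde b$ be independent Brownian motions, and let $\vartheta$ be the first zero of*

$$Y(z)=1+b(z)-\int_0^z\sqrt a\,d\tilde b.$$

*For $\delta<1/K$ and $\lambda=\log(1/\delta)$,*

$$\mathbb E\Big[\Big(G_\delta[b](\vartheta)-\frac{\kappa\lambda}{\sqrt{1+a(\vartheta)}}\Big)^2;\ \frac1K\le\vartheta\le K\Big]\le C_K\lambda.$$

*Proof.* We work on the event $\{1/K\le\vartheta\le K\}$, and constants may depend on $K$.

The Gaussian process $b^\perp=b-\int dY/(1+a)$ is independent of $Y$. It has independent increments, with variance rate at most $1$. Given $Y$, its contribution to $G_\delta$ is centered, with variance at most

$$\iint_{[\delta,K]^2}(u\wedge u')(uu')^{-3/2}\,du\,du'\le4\log(K/\delta).$$

Put $\bar a=1+a(\vartheta)$ and $Y^*=\sup_{[0,K]}|Y|$. Since $Y(\vartheta)=0$, integration by parts shows that the remaining contribution is

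$$\frac1{\bar a}\int_\delta^\vartheta Y(\vartheta-u)\,u^{-3/2}\,du+O(Y^*).$$

We now use Williams' time reversal theorem [21, Chapter VII, §4]. It states that a Brownian motion started at $1$, reversed from its first zero, is a three-dimensional Bessel process started at $0$ and run until its last visit to $1$. Hence, for such a Bessel process $R$,

$$Y(\vartheta-u)=R_{r(u)},\qquad r(u)=\int_{\vartheta-u}^\vartheta(1+a).$$

We have $u^{-3/2}=\sqrt{\bar a}\,r(u)^{-3/2}r'(u)(1+O(u))$. The contribution is therefore

$$\frac1{\sqrt{\bar a}}\int_{r(\delta)}^{r(\vartheta)}R_r\,r^{-3/2}\,dr+O(Y^*).$$

The limits of integration are within constant factors of $\delta$ and $1$. By scaling, replacing them with $\delta$ and $1$ causes an error bounded in $L^2$.

Finally, $\int_\delta^1R_rr^{-3/2}dr$ has mean $\kappa\lambda$. Represent $R$ as the norm of a Brownian motion in $\mathbb R^3$. The Hermite expansion then gives

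$$\big|\operatorname{Cov}(R_r/\sqrt r,\ R_{r'}/\sqrt{r'})\big|\le\sqrt{r/r'}\qquad(r\le r').$$

So the variance of the integral is at most $4\lambda$. ∎

The last lemma is the classical approximation of a potential by small random traps, which goes back to Kac [14].

**Lemma A.3.** *Let $d\ge3$. Let $V\ge0$ be bounded, continuous and zero near $0$, with killing time $\zeta$. Let $h$ be continuous on $[0,2]\times\mathbb R^d$, with polynomial growth. For every $\epsilon>0$ there is an open set $D\ni0$, equal to a ball with finitely many closed balls removed, such that*

$$\mathbb E\,h(\tau_D\wedge2,B_{\tau_D\wedge2})\ge\mathbb E\,h(\zeta\wedge2,B_{\zeta\wedge2})-\epsilon.$$

*Proof.* Let $\mathcal S_r[t,t']$ be the closed $r$-neighborhood of $B[t,t']$. The Kesten–Spitzer–Whitman theorem [16, Chapter VI] states that, for a constant $c_d>0$,

$$r^{2-d}\,|\mathcal S_r[t,t']|\longrightarrow c_d(t'-t)\quad\text{in probability as }r\to0.$$

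The limit is additive in the time interval. Overlaps between the pieces of a finite partition are therefore negligible. By continuity of $V$,

$$\frac{r^{2-d}}{c_d}\int_{\mathcal S_r[0,t]}V\longrightarrow\int_0^tV(B_u)\,du\quad\text{in probability}.$$

Take an independent Poisson process of intensity $c_d^{-1}r^{2-d}V$. Remove the closed balls of radius $r$ around its points from the open ball of radius $1/r$ centered at $0$. For small $r$, the resulting set $D_r$ contains $0$. For every $t$,

$$\mathbb P(\tau_{D_r}>t\mid B)\longrightarrow\mathbb P(\zeta>t\mid B)\quad\text{in probability}.$$

Hence $(\tau_{D_r}\wedge2,B)$ converges in law to $(\zeta\wedge2,B)$. The moments of $\sup_{t\le2}|B_t|$ give convergence of the expectations of $h$. For small $r$, some realization of $D_r$ therefore has the required property. ∎

## References

[1] T. G. Andersen, D. Dobrev and E. Schaumburg. Duration-based volatility estimation. Working paper, 2008.

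[2] P. J. Bickel, C. A. J. Klaassen, Y. Ritov and J. A. Wellner. *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press, 1993.

[3] S. G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*, 27:1903–1921, 1999.

[4] E. B. Davies. Non-Gaussian aspects of heat kernel behaviour. *J. London Math. Soc.*, 55:105–125, 1997.

[5] G. Dohnal. On estimating the diffusion coefficient. *J. Appl. Probab.*, 24:105–114, 1987.

[6] M. Fukasawa. Discretization error of stochastic integrals. *Ann. Appl. Probab.*, 21:1436–1465, 2011.

[7] M. Fukasawa and M. Rosenbaum. Central limit theorems for realized volatility under hitting times of an irregular grid. *Stochastic Process. Appl.*, 122:3901–3920, 2012.

[8] V. Genon-Catalot and J. Jacod. Estimation of the diffusion coefficient for diffusion processes: random sampling. *Scand. J. Statist.*, 21:193–221, 1994.

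[9] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

[10] E. Gobet. Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. *Bernoulli*, 7:899–912, 2001.

[11] E. Gobet and N. Landon. Almost sure optimal hedging strategy. *Ann. Appl. Probab.*, 24:1652–1690, 2014.

[12] E. Gobet and U. Stazhynski. Parametric inference for diffusions observed at stopping times. *Electron. J. Stat.*, 14:2098–2122, 2020.

[13] P. J. Huber. *Robust Statistics*. Wiley, 1981.

[14] M. Kac. Probabilistic methods in some problems of scattering theory. *Rocky Mountain J. Math.*, 4:511–537, 1974.

[15] R. Kaufman and J.-M. Wu. Singularity of parabolic measures. *Compositio Math.*, 40:243–250, 1980.

[16] J.-F. Le Gall. Some properties of planar Brownian motion. In *École d'Été de Probabilités de Saint-Flour XX*, Lecture Notes in Math. 1527. Springer, 1992.

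[17] P.-L. Lions and C. Villani. Régularité optimale de racines carrées. *C. R. Acad. Sci. Paris Sér. I*, 321:1537–1541, 1995.

[18] J. A. Londoño. Parametric estimation of diffusion processes sampled at first exit times. arXiv:math/0305273, 2003.

[19] T. Ogihara. Local asymptotic mixed normality property for nonsynchronously observed diffusion processes. *Bernoulli*, 21:2024–2072, 2015.

[20] E. M. Ouhabaz. Gaussian estimates and holomorphy of semigroups. *Proc. Amer. Math. Soc.*, 123:1465–1474, 1995.

[21] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, third edition, 1999.

[22] From exit pairs to finite data: sharp minimax reconstruction for one-dimensional diffusions. Preprint, arXiv:2612.37289, 2026.
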